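# Sharp Limits on the Gain from Asymmetric Shrinkage under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhang and Wells (2008) generalized empirical Bayes thresholding by giving separate prior weights to positive and negative parameters. We determine how much can be gained by abandoning antisymmetric rules. Their priors consist of an atom at zero and the two halves of one symmetric unimodal density. For every such prior, every symmetric log-concave noise density and every loss $|x|^q$ with $q\ge1$, we construct an antisymmetric shrinkage estimator with at most $2^q$ times the Bayes risk. In this model, asymmetry can therefore at most halve the $L^q$ error. The constant is sharp for every such noise density, and log-concavity cannot be weakened to unimodality.

We also find the largest gain in squared error as the proportion $w$ of non-zero parameters tends to zero. For normal noise and priors unimodal at zero, the largest relative gain is asymptotic to $3\log 2/\{2\log(1/w)\}$. For normal noise and arbitrary priors, the largest gain per non-zero parameter is asymptotic to $(\log 2)\sqrt{\log(1/w)/\pi}$. For noise proportional to $\exp(-|z|^\alpha/\alpha)$ with $\alpha\ge1$, this last gain stays bounded if and only if $\alpha\ge3$.

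**Keywords:** Asymmetric parameter space, Bayes risk, log-concavity, lower bound, shrinkage, sparsity, symmetrization.

## 1 Introduction

In the compound decision problem of Robbins (1951), the risk of a rule applied to every coordinate depends on the parameters only through their empirical distribution. The worth of any feature of that distribution can thus be measured by comparing the best rule that uses it with the best rule that does not. We make this comparison for asymmetry, in the model

$$y_i=\mu_i+z_i,\qquad z_i\overset{iid}{\sim}\varphi,\qquad i=1,\dots,p,\tag{1.1}$$

where the density $\varphi$ is symmetric and log-concave.

Johnstone and Silverman (2004) estimated $\mu_i$ by a posterior median under a symmetric spike-and-slab prior, which is an antisymmetric function of $y_i$. Zhang, Zhang and Wells (2008, 2010) allowed unequal weights on the two halves of the slab. They characterized the weights that give a generalized shrinkage estimator, and the simulations in their 2008 report show reductions in squared error of up to about 18%. Zhang and Bhattacharya (2017) obtained asymmetric thresholds by shifting the slab away from zero. These papers show that asymmetry helps, and they raise the question of how much it could help.

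Related theory mostly concerns maximal risks. For sparse normal means, a sign constraint does not change the minimax risk to first order (Donoho et al., 1992). Higher order expansions were given by Johnstone (1994) and Guo, Weng and Maleki (2022). Banerjee, Mukherjee and Sun (2020) used such expansions to study side information in soft thresholding. However, a comparison of two maximal risks does not bound the gain at an individual distribution. For an individual distribution, the best antisymmetric rule under squared error is known to be the posterior mean for the symmetrized prior; see [3]. Our concern is the size of its excess risk.

Two special cases of our main bound are classical. Johnson and Rogers (1951) proved that $E\mu^2\le4\operatorname{Var}\mu$ when $\mu$ is unimodal at zero, which is the case of squared error with no data. For a uniform prior on $[0,s]$, symmetrization is a dilation by two followed by a translation, and the bound is an instance of the comparison of location experiments in Lehmann (1988). We prove the bound for every slab and all weights in the model of Zhang, Zhang and Wells, by rearranging the level sets of a Bayes rule. We then obtain sharp asymptotic bounds for sparse parameters.

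## 2 Limits on the Gain from Asymmetry

### 2.1 Definitions

For independent $\mu\sim G$ and $Z\sim\varphi$, and for $q\ge1$, let

$$R_q(\delta,G)=E|\delta(\mu+Z)-\mu|^q .$$

Write $r_q(G)$ for the infimum over all rules $\delta$, and $r_q^s(G)$ for the infimum over antisymmetric rules, those with $\delta(-y)=-\delta(y)$.

If the $\mu_i$ are drawn independently from $G$, then $p\,r_q(G)$ is the smallest total risk of any estimator of the vector, including empirical Bayes estimators. If $G$ is the empirical distribution of a fixed vector, it is the smallest total risk obtainable by applying one fixed rule to all coordinates.

The functional $r_q$ is concave and invariant under reflection. Let $G^s$ be the average of $G$ and its reflection. An antisymmetric rule has the same risk under $G$ and $G^s$. Under $G^s$, convexity of the loss shows that $\{\delta(y)-\delta(-y)\}/2$ is at least as good as $\delta(y)$. Hence

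$$r_q^s(G)=r_q(G^s).\tag{2.1}$$

**Definition 2.1.** A nondecreasing rule with $|\delta(y)|\le|y|$ is a *generalized shrinkage estimator*. It is a *shrinkage estimator* if it is also antisymmetric.

**Definition 2.2.** A prior is *one-sided* if it consists of a possible atom at zero and a nonincreasing density on $(0,\infty)$. A rule $\delta$ is *regular* if it is nonnegative and nondecreasing and, for each $x\ge0$, the set $\{u\ge0:\delta(u-x)>u\}$ is either empty or an interval containing zero.

### 2.2 A Symmetrization Approach

Let $\gamma$ be a symmetric unimodal density, with halves $\gamma_+=2\gamma1_{(0,\infty)}$ and $\gamma_-=2\gamma1_{(-\infty,0)}$. The priors of Zhang, Zhang and Wells are

$$G=(1-w)\delta_0+w_-\gamma_-+w_+\gamma_+,\qquad w=w_-+w_+\in(0,1],\tag{2.2}$$

where $\delta_u$ is the point mass at $u$. We measure their imbalance by $\kappa=|w_+-w_-|/w$.

**Theorem 2.1.** *Let $\varphi$ be symmetric and log-concave, and let $G$ have the form (2.2).*

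*(i) For each $q\ge1$, some shrinkage estimator $\tilde\delta$ satisfies $R_q(\tilde\delta,G)\le2^qr_q(G)$. In particular, $r_q(G)\ge2^{-q}r_q^s(G)$.*

*(ii) Under squared error, $r_2(G)\ge(1-\tfrac34\kappa^2)\,r_2^s(G)$.*

*(iii) For each fixed $\varphi$, the constants $2^{-q}$ and $1-\tfrac34\kappa^2$ are best possible, for every $q\ge1$ and $\kappa\in[0,1]$.*

*Remark 1:* For $q=1$, the risk $r_1(G)$ is that of the posterior median of Zhang, Zhang and Wells with the true weights. By (2.1), $r_1^s(G)$ is the risk of the Johnstone–Silverman median with weight $w$. The second is never more than twice the first. No tail condition on $\gamma$ is needed.

*Remark 2:* If the signs in (2.2) are split 70 to 30, part (ii) limits the gain in squared error to 12%, whatever the slab, the sparsity and the log-concave noise.

Theorem 2.1 rests on the following result, in which the new rule is built from the old one without reference to the prior, the noise or the loss.

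**Theorem 2.2.** *For every regular rule $\delta$ there is a shrinkage estimator $\tilde\delta$ such that*

$$E\,L\big(\tfrac12|\tilde\delta(\mu+Z)-\mu|\big)\le E\,L\big(|\delta(\mu+Z)-\mu|\big)$$

*whenever $\mu$ has a one-sided prior, $Z$ is symmetric and independent of $\mu$, and $L:[0,\infty)\to[0,\infty)$ is convex and nondecreasing.*

### 2.3 Sparse Parameter Spaces

Write $\Gamma(G)=r_2^s(G)-r_2(G)$ for the gain in squared error. Let $\mathcal U(w)$ be the class of priors $(1-w)\delta_0+w\gamma$ in which the density $\gamma$ is unimodal at zero but need not be symmetric. It contains the priors (2.2). It also contains the Laplace slabs with two different rates that Zhang, Zhang and Wells (2008, Section 5) proposed as an extension.

**Theorem 2.3.** *If $\varphi$ is the standard normal density, then as $w\to0$,*

$$\sup_{G\in\mathcal U(w)}\frac{\Gamma(G)}{r_2^s(G)}\sim\frac{3\log2}{2\log(1/w)} .$$

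The last theorem puts no condition on the non-zero parameters.

**Theorem 2.4.** *Let $\varphi(z)=\varphi(0)\exp(-|z|^\alpha/\alpha)$ with $\alpha\ge1$ fixed. Put $\lambda=\{\alpha\log(1/w)\}^{1/\alpha}$ and $\Delta(w)=\sup\{\Gamma(G):G(\{0\})\ge1-w\}$. As $w\to0$,*

$$\begin{cases}\Delta(w)\asymp w\lambda^2,&\alpha=1,\\ \Delta(w)\sim\varphi(0)(\log2)\,w\lambda^{3-\alpha},&1<\alpha<3,\\ \Delta(w)\asymp w,&\alpha\ge3.\end{cases}$$

*Remark 3:* The maximal risk of soft thresholding at $\lambda$ is of order $w\lambda^2$. Within this noise family, asymmetry can save a fixed fraction of that amount only for Laplace noise.

*Remark 4:* The lower bounds in Theorem 2.3, and in Theorem 2.4 for $\alpha<3$, are attained asymptotically by generalized shrinkage estimators. This is shown at the end of Section 4.

## 3 Illustrations of the Theory

### 3.1 Examples of the Construction

The rule $\tilde\delta$ is defined in Section 4.2. It turns one-sided hard or soft thresholding into the two-sided version, and a positive constant into zero. It turns $\max(c,y-\tau)$, for $c,\tau>0$, into soft thresholding at $\tau$. The rule equal to $1$ for $y\le2$ and to $y$ for $y>2$ becomes the rule equal to $y/2$ for $|y|\le2$ and to $y$ otherwise.

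### 3.2 A Slab That Is Not Unimodal at Zero

Take normal noise and let $G$ be uniform on $[1,1+s]$. As $s\to0$, we have $r_q(G)\le s^q\to0$, whereas $r_q^s(G)\to r_q(\frac12\delta_{-1}+\frac12\delta_1)>0$. Without unimodality at zero, the ratio in Theorem 2.1 is therefore unbounded.

### 3.3 Noise That Is Unimodal but Not Log-Concave

Here and below, put

$$f(y)=\int\varphi(y-u)\,G(du),\qquad n(y)=\int u\,\varphi(y-u)\,G(du),$$

so that the posterior mean is $n/f$.

Let $G$ be uniform on $[-s,s]$ with $s\le1$ fixed, and let $f_\sigma,n_\sigma$ correspond to $N(0,\sigma^2)$ noise, with $\sigma\to\infty$. The odd function $n_\sigma/f_\sigma$ has derivative $\operatorname{Var}(\mu\mid y)/\sigma^2\le\sigma^{-2}$, so $\int n_\sigma^2/f_\sigma=O(\sigma^{-2})$. On $[-s,s]$ we have $n_\sigma=O(\sigma^{-3})$ and $f_\sigma=c/\sigma+O(\sigma^{-3})$, where $c=(2\pi)^{-1/2}$.

For the noise law $\frac12\delta_0+\frac12N(0,\sigma^2)$,

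$$f=\frac{1_{[-s,s]}}{4s}+\frac{f_\sigma}2,\qquad n=\frac{y1_{[-s,s]}}{4s}+\frac{n_\sigma}2 .$$

The Bayes risk is then

$$\frac{s^2}3-\int\frac{n^2}f=\frac{s^2}6\Big(1+\frac{2cs}\sigma\Big)+O(\sigma^{-2}).$$

Comparing $s=1$ with $s=1/2$ shows that the uniform prior on $[0,1]$ has

$$r_2^s/r_2=4(1+c/\sigma)+O(\sigma^{-2}),$$

which exceeds $4$ for large $\sigma$.

Fix such a $\sigma$ and replace the atom of the noise by $N(0,\tau^2)$. As $\tau\to0$, both $f$ and $n$ converge in $L^1$, and $(n,f)\mapsto n^2/f$ is Lipschitz on $\{|n|\le f\}$. The ratio thus remains above $4$ for small $\tau$. Hence Theorem 2.1 fails for a mixture of two centered normal densities.

## 4 Proofs of the Theorems

We write $|A|$ for the Lebesgue measure of a set, $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. By the representation of Khinchin (1938), a one-sided prior has the form

$$G(du)=(1-w)\delta_0(du)+\Big\{\int1_{[0,s]}(u)\,\Pi(ds)\Big\}du\tag{4.1}$$

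for some measure $\Pi$ on $(0,\infty)$.

### 4.1 Proof of Theorem 2.1

We deduce this theorem from Theorem 2.2, which is proved independently in Section 4.2. Log-concavity enters through the following lemma.

**Lemma 4.1.** *If $\varphi$ is symmetric and log-concave and $q\ge1$, every one-sided prior has a regular Bayes rule.*

*Proof.* We may assume that $w>0$ and that $\{\varphi>0\}$ is open. On the interval $\{f>0\}$, let $\delta(y)$ be the smallest minimizer of the posterior expected loss. Put $\delta=0$ to the left of this interval and $\delta=\sup\operatorname{supp}G$ to its right.

Let $\ell(v)=v^{q-1}$ for $v>0$ and $\ell(v)=-|v|^{q-1}$ for $v\le0$, with $0^0=1$. When $f(y)>0$, taking the right derivative of the posterior loss gives

$$\delta(y)>u\iff\int\ell(\mu-u)\varphi(y-\mu)\,G(d\mu)>0.\tag{4.2}$$

If $f(y)=0$ and $u\ge y^+$, both sides are false. Since $\varphi$ is log-concave, the posterior increases with $y$ in likelihood ratio order. As $\ell$ is nondecreasing, (4.2) shows that $\delta$ is nondecreasing. Clearly $\delta\ge0$.

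Fix $x\ge0$, and set $\psi(v)=\ell(v)\varphi(x+v)$ and $\Psi(v)=\int_v^\infty\psi$. By (4.1) and (4.2), for $u\ge0$ the inequality $\delta(u-x)>u$ is equivalent to

$$I(u):=(1-w)\psi(-u)+\int\{\Psi(-u)-\Psi(s-u)\}\,\Pi(ds)>0 .$$

The function $\Psi$ is nondecreasing on $(-\infty,0]$ and decreases to zero on $[0,\infty)$. Moreover,

$$\Psi(-\infty)=\int_0^\infty v^{q-1}\{\varphi(x+v)-\varphi(x-v)\}\,dv\le0 .$$

Thus, for some $v_0\in[-\infty,0]$, we have $\Psi^+(v)=\int_{-\infty}^v|\psi|1_{(v_0,0)}$ when $v\le0$.

On each half-line $|\psi|$ is log-concave, and indefinite integrals of log-concave functions are log-concave (Prékopa, 1973). The two pieces of $\Psi^+$ meet at its maximum, so $\Psi^+$ is log-concave on $\mathbb R$.

If $\Psi(-u)\le0$, then $\Psi(s-u)\ge\Psi(-u)$ for all $s>0$, and $I(u)\le0$. The remaining $u\ge0$, if any, form an interval containing zero. On it,

$$\frac{I(u)}{\Psi(-u)}=-(1-w)(\log\Psi)'(-u)+\int\Big\{1-\frac{\Psi^+(s-u)}{\Psi^+(-u)}\Big\}\Pi(ds),$$

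where the derivative is taken from the left. By log-concavity, both terms are nonincreasing in $u$. Hence $\{u\ge0:I(u)>0\}$ is empty or an interval containing zero. □

*Proof of Theorem 2.1.* (i) Let $G_*$ be the law of $|\mu|$, which is one-sided. The prior $G$ is a mixture of $G_*$ and its reflection, so $r_q(G)\ge r_q(G_*)$. Apply Theorem 2.2, with $L(t)=t^q$, to the regular Bayes rule for $G_*$. This gives

$$R_q(\tilde\delta,G)=R_q(\tilde\delta,G_*)\le2^qr_q(G_*)\le2^qr_q(G).$$

(ii) After a reflection, $G=G_\kappa:=(1-\kappa)G^s+\kappa G_*$. The cases $\kappa=0$ and $\kappa=1$ follow from (2.1) and (i).

Let $f_e,f_o,n_e,n_o$ be the even and odd parts of the functions $f,n$ belonging to $G_*$. Under $G_\kappa$ we have $f=f_e+\kappa f_o$ and $n=n_o+\kappa n_e$, and the best antisymmetric rule is $n_o/f_e$. The function $\xi=n_e-f_on_o/f_e$ is even. For $0<\kappa<1$, integrating over $\{f_e>0\}$ gives

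$$\Gamma(G_\kappa)=\int\frac{\kappa^2\xi^2}{f_e+\kappa f_o}=\kappa^2\int\frac{\xi^2f_e}{f_e^2-\kappa^2f_o^2}.$$

Thus $\Gamma(G_\kappa)/\kappa^2$ is nondecreasing in $\kappa$. By (i), its limit as $\kappa\uparrow1$ is at most $\frac34r_2(G^s)$.

(iii) Take $w=1$, let $\gamma$ be uniform on $[-s,s]$, and let $s\to0$. Rules may be restricted to take values in $[-s,s]$, and $\sup_{|u|\le s}\|\varphi(\cdot-u)-\varphi\|_1\to0$. Therefore

$$s^{-q}r_q(G)\to\min_cE|\mu/s-c|^q,$$

where the right side does not depend on $s$. It equals $1/(q+1)$ for $\kappa=0$ and $2^{-q}/(q+1)$ for $\kappa=1$. For $q=2$ it equals $1/3-\kappa^2/4$. The claim follows from (2.1). □

### 4.2 Proof of Theorem 2.2

We first construct $\tilde\delta$. Let $k(y)=y-\delta(y)$ be the amount of shrinkage. Since $\delta$ is nonnegative and nondecreasing,

$$k(y)\le y,\qquad k(y-t)\ge k(y)-t\quad(t\ge0).\tag{4.3}$$

For $x\ge0$ put

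$$S_x=\{y:k(y)>x\},\qquad D(x)=|\{u\ge0:\delta(u-x)>u\}|.$$

Call $y'>y$ a *witness* for $y$ at level $x$ if

$$|[y,y']\setminus S_x|\le D(x)\quad\text{and}\quad|[y,y']\setminus S_x|<|[y,y']\cap S_x|.$$

Let $T_x$ consist of $S_x$ and all points that have a witness. The latter points form the projection of a $\sigma$-compact set, so $T_x$ is measurable. Define

$$\tilde k(y)=\sup\big(\{0\}\cup\{x\ge0:y\in T_x\}\big),\qquad\tilde\delta(y)=y-\tilde k(y)\qquad(y\ge0),$$

and extend both functions antisymmetrically.

**Lemma 4.2.** *The sets $T_x$ decrease in $x$, and $T_x\subset[x,\infty)$. The rule $\tilde\delta$ is a shrinkage estimator, and $\tilde\delta\le\delta$ on $[0,\infty)$.*

*Proof.* Both $S_x$ and $D(x)$ decrease in $x$, and hence so does $T_x$.

If $0\le u<D(x)$, regularity gives $\delta(x+u)\ge\delta(u-x)>u$, so $x+u\notin S_x$. Together with (4.3), this gives $S_x\subset[x+D(x),\infty)$. A point $y<x$ therefore has no witness, and $T_x\subset[x,\infty)$. It follows that $k(y)^+\le\tilde k(y)\le y$ for $y\ge0$.

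For $0\le t\le x$, (4.3) gives $S_x-t\subset S_{x-t}$, and hence $T_x-t\subset T_{x-t}$. Thus $\tilde k(y-t)\ge\tilde k(y)-t$ for $0\le t\le y$, so $\tilde\delta$ is nondecreasing. □

In particular,

$$\{\tilde k>x\}\subset T_x\subset\{\tilde k\ge x\}.\tag{4.4}$$

We next bound the size of $T_x$ from both sides. For a bounded measurable set $C$, let $\Omega(C)$ be the set of $y$ such that $|[y,y']\cap C|>|[y,y']\setminus C|$ for some $y'>y$.

Apply the rising sun lemma of Riesz (1932) to the function $2|C\cap(-\infty,y]|-y$. It shows that $\Omega(C)$ is open and that $C$ fills exactly half of each of its components. It also shows that the right end of a component can serve as $y'$ for every point of that component. By the Lebesgue density theorem, $\Omega(C)$ contains almost all of $C$. Consequently,

$$|\Omega(C)\setminus C|=|C|.\tag{4.5}$$

**Lemma 4.3.** *Let $x\ge0$.*

*(i) For $Y\in\mathbb R$ and $\rho=k(Y)-x$,*

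$$|T_x\cap(-\infty,Y]|\le2\big\{|S_x\cap(-\infty,Y]|-\rho^+\big\}+\{\rho+D(x)\}^+ .$$

*(ii) If $C\subset S_x\cap[c,c']$ is measurable and $0\le d\le\min\{|C|,D(x)\}$, then $|T_x\cap[c-d,c']|\ge|C|+d$.*

*Proof.* (i) Put $Y_1=Y-\rho^+$ and $C=S_x\cap(-\infty,Y_1]$. By (4.3), $(Y_1,Y]\subset S_x$ if $\rho>0$, while $[Y,Y-\rho]$ is disjoint from $S_x$ if $\rho\le0$. In both cases $|C|=|S_x\cap(-\infty,Y]|-\rho^+$, and the sets $C$ and $S_x$ agree on $(-\infty,Y-\rho]$.

Suppose that $y<Y_1$ lies in $T_x$ but not in $C\cup\Omega(C)$. Its witness must exceed $Y-\rho$, so

$$|[y,Y_1]\setminus S_x|\le D(x)-\rho^- .$$

The points $y<Y_1$ outside $S_x$ with this property have measure at most $\{D(x)-\rho^-\}^+$. By (4.5), the measure to be bounded is at most $2|C|+\rho^++\{D(x)-\rho^-\}^+$, which is the stated bound.

(ii) By (4.5), we can choose $t$ so that $F=(\Omega(C)\setminus C)\cap(t,\infty)$ has measure $d$. For $y\in F$, let $y'$ be the right end of its component in $\Omega(C)$. Then $[y,y')\setminus C\subset F$, so this set has measure at most $d\le D(x)$. Since $C\subset S_x$, the point $y'$ is a witness for $y$. Since $[y,y']$ meets $C$, we also have $c-d\le y\le c'$. Thus $C\cup F\subset T_x\cap[c-d,c']$. □

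The main step is an inequality for each fixed value of the noise.

**Proposition 4.4.** *For $s>0$, $z\in\mathbb R$ and $H\ge0$,*

$$\int_{-s}^s\{u-\tilde\delta(u+z)-H\}^+du\le2\int_0^s\Big[\{\delta(u-z)-u-\tfrac H2\}^++\{u-\delta(u+z)-\tfrac H2\}^+\Big]du .$$

*Proof.* For $h\ge0$ define

$$\begin{aligned}N(h)&=|\{u\in[-s,s]:\tilde\delta(u+z)<u-h\}|,\\N_1(h)&=|\{u\in[0,s]:\delta(u-z)>u+h\}|,\\N_2(h)&=|\{u\in[0,s]:\delta(u+z)<u-h\}|.\end{aligned}$$

For $0<v<s$, let $e_j(v)=\inf\{h\ge0:N_j(h)\le v\}$. These are the decreasing rearrangements of $\{\delta(u-z)-u\}^+$ and $\{u-\delta(u+z)\}^+$, and $N_j(e_j(v))\le v$.

Put $W=e_1+e_2$. Since $(W-H)^+\le(e_1-H/2)^++(e_2-H/2)^+$, it suffices to prove

$$\int_H^\infty N(h)\,dh\le2\int_0^s\{W(v)-H\}^+dv.\tag{4.6}$$

*Step 1: the case $H\ge z^-$.* Let $e_0=s-\delta(s+z)\le s$. Monotonicity of $\delta$ gives

$$A(h):=N_2(h)-(e_0-h)^+\ge0\qquad(h\ge0).$$

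We claim that, whenever $h=h_1+h_2\ge z^-$ with $h_1,h_2\ge0$,

$$N(h)\le2A(h)+(e_0-h_2)^++N_1(h_1).\tag{4.7}$$

Put $x=z+h\ge0$ and $Y=z+s$. Then $k(Y)-x=e_0-h$ and $|S_x\cap(-\infty,Y]|=N_2(h)$. By (4.4), $N(h)\le|T_x\cap(-\infty,Y]|$. Lemmas 4.2 and 4.3(i) now give

$$N(h)\le s\qquad\text{and}\qquad N(h)\le2A(h)+\{e_0-h+D(x)\}^+ .$$

If $0\le u<D(x)-h_1$, regularity gives $\delta(u-z)\ge\delta(u+h_1-x)>u+h_1$. Hence either $N_1(h_1)=s$ or $D(x)\le h_1+N_1(h_1)$. In both cases (4.7) follows.

Because $e_1$ and $e_2$ are nonincreasing, we can write $H=H_1+H_2$ with

$$\sup_{\{W\le H\}}e_j\le H_j\le\inf_{\{W>H\}}e_j\qquad(j=1,2),$$

where an empty supremum is $0$ and an empty infimum is $\infty$. For this choice,

$$(W-H)^+=(e_1-H_1)^++(e_2-H_2)^+ .$$

Integrate (4.7) over $h\ge H$, with $h_j=H_j+(h-H)/2$. Using $A\ge0$ and $H\ge H_2$, we obtain

$$\begin{aligned}\int_H^\infty N&\le2\int_H^\infty A+2\int_{H_2}^\infty(e_0-h)^+dh+2\int_{H_1}^\infty N_1\\&\le2\int_{H_2}^\infty N_2+2\int_{H_1}^\infty N_1=2\int_0^s(W-H)^+ .\end{aligned}$$

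*Step 2: the case $H<z^-$.* Write $z=-t$ with $t>0$. Step 1 gives (4.6) at $H=t$, so it suffices to show that

$$N(h)\le2|\{W\ge h\}|\qquad(0<h<t).\tag{4.8}$$

This is trivial if $W\ge h$ everywhere. Otherwise take any $v$ with $W(v)<h$, and put

$$h_j=e_j(v)\ \ (j=1,2),\qquad m=s-v,\qquad h_3=\min(h_2,m),\qquad x=t-h .$$

The set $B=\{y\in[t,t+s]:k(y)\ge t-h_1\}$ has measure $s-N_1(h_1)\ge m$. Let $C=B\cup(\inf B-h_3,\inf B)$. By (4.3), $k\ge t-h_1-h_2>x$ on $C$. Thus

$$C\subset S_x\cap[t-h_3,t+s],\qquad|C|\ge m+h_3 .$$

The set $\{u\in[0,s]:\delta(u-t)\ge u-h_2\}$ has measure $s-N_2(h_2)\ge m$. Let $h_2<h'\le h$. If $u\ge h'$ belongs to this set, then

$$\delta(u-h'-x)\ge\delta(u-t)>u-h',$$

so $u\le h'+D(x)$ by regularity. Letting $h'\downarrow h_2$ gives $m\le h_2+D(x)$, and hence $m-h_3\le D(x)$.

Lemma 4.3(ii), with $d=m-h_3$, now yields $|T_x\cap[t-s,t+s]|\ge2m$. By antisymmetry and (4.4),

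$$2s-N(h)=|\{y\in[t-s,t+s]:\tilde k(y)\ge x\}|\ge2m .$$

Thus $N(h)\le2v$. Taking the infimum over $v$ with $W(v)<h$ proves (4.8). □

*Proof of Theorem 2.2.* Add the inequalities of Proposition 4.4 for $z$ and $-z$, and use antisymmetry on the range $u<0$. After division by two,

$$\sum_\pm\int_0^sL\big(\tfrac12|\tilde\delta(u\pm z)-u|\big)du\le\sum_\pm\int_0^sL\big(|\delta(u\pm z)-u|\big)du\tag{4.9}$$

for $L(t)=(t-H/2)^+$. Every convex nondecreasing $L$ is a constant plus a nonnegative mixture of these functions, so (4.9) holds for all such $L$.

For the atom at zero, Lemma 4.2 and convexity give

$$2L\big(\tfrac12|\tilde\delta(z)|\big)\le L(\delta(|z|))+L(0)\le L(\delta(z))+L(\delta(-z)).$$

Combine these inequalities according to (4.1), and average over $z$. □

### 4.3 Proof of Theorem 2.3

The excess squared error of a rule $\eta$ over the Bayes risk is $\int(n-\eta f)^2/f$. Hence $\Gamma(G)^{1/2}$ is the distance in $L^2(f)$ from $n/f$ to the antisymmetric functions.

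For an even function $a>0$ and a function $g\ge0$, let $Q(a,g)$ be the squared distance in $L^2(a+g)$ from $yg/(a+g)$ to the antisymmetric functions. Write $\check g(y)=g(-y)$. Pointwise minimization gives the minimizer and the minimum:

$$\eta=\frac{y(g+\check g)}{2a+g+\check g},\qquad Q(a,g)=\int_0^\infty\frac{t^2a^2(g-\check g)^2}{(a+g)(a+\check g)(2a+g+\check g)}\,dt.\tag{4.10}$$

**Lemma 4.5.** *Let $\varphi$ be as in Theorem 2.4, let $a=c\varphi$ with $c\to1$, and let $b\to0$. Put $\tau=\{\alpha\log(1/b)\}^{1/\alpha}$, and define $t(v)>0$ by $a(t(v))=bv$.*

*(i) Uniformly over $0\le g\le b$, we have $Q(a,g)\le(\log2+o(1))\,b\tau^{3-\alpha}$ if $\alpha\le3$, and $Q(a,g)=O(b)$ if $\alpha>3$.*

*(ii) If $g(t(v))/b\to\chi(v)$ and $g(-t(v))/b\to0$ for each $v>0$, then*

$$\liminf\frac{Q(a,g)}{b\tau^{3-\alpha}}\ge\int_0^\infty\frac{\chi^2\,dv}{(v+\chi)(2v+\chi)} .$$

*The integral equals $\log2$ when $\chi\equiv1$.*

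*Proof.* (i) Put $d=|g-\check g|\le b$. The integrand in (4.10) is at most $t^2ad^2/\{(a+d)(2a+d)\}$, which increases in $d$. Replace $d$ by $b$ and substitute $v=a(t)/b$, so that $dv/v=-t^{\alpha-1}dt$. This gives

$$Q(a,g)\le b\int_0^{a(0)/b}\frac{t(v)^{3-\alpha}}{(1+v)(1+2v)}\,dv .$$

Here $t(v)^\alpha=\tau^\alpha-\alpha\log v+O(1)$. For $\alpha\le3$, the ratio $\{t(v)/\tau\}^{3-\alpha}$ tends to one and is bounded by a constant times $(1+|\log v|)^2$, so dominated convergence applies. For $\alpha>3$, the range $t\ge1$ contributes at most $b\log2$, and the range $t<1$ contributes $O(b^2)$.

(ii) Make the same substitution in (4.10) and apply Fatou's lemma. □

*Proof of Theorem 2.3.* We begin with the upper bound. Fix $\theta\in(0,1)$. For $G\in\mathcal U(w)$, choose $\lambda$ by continuity so that

$$m:=\int_{|u|\le\theta\lambda}u^2\,G(du)=e^{-\lambda^2/2}.$$

Since $m\le w\lambda^2$, we have $\lambda^2\ge(2-o(1))\log(1/w)$. This estimate and those below are uniform in $G$.

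Split $G=G_0+G_1+G_2$ according to the ranges $|u|\le1$, $1<|u|\le\theta\lambda$ and $|u|>\theta\lambda$. Split $f$ and $n$ in the same way. Put $a=G_0(\mathbb R)\varphi$ and $F=f_0+f_1$, so that $F\ge(1-w)\varphi$.

For $G_0$, the mean value theorem gives

$$|n_0|+|f_0-a|\le(2+|y|)e^{|y|}\varphi(y)\int|u|\,G_0(du).$$

The last integral is at most $(wm)^{1/2}$. Hence

$$\int\{n_0^2+y^2(f_0-a)^2\}/F=O(wm).\tag{4.11}$$

For $G_1$, we have $G_1(\mathbb R)\le m$, so $f_1\le m\varphi(0)=\varphi(\lambda)$. On $|y|\le(1+\theta)\lambda/2$, the ratio $f_1/F$ is therefore exponentially small in $\lambda^2$. Outside this range, $f_1(y)\le m\varphi(|y|-\theta\lambda)$. Since $|n_1|\le\lambda f_1$, there is $c_\theta>0$ such that

$$\int(n_1^2+y^2f_1^2)/F=O(me^{-c_\theta\lambda^2}).\tag{4.12}$$

For $G_2$, unimodality bounds the density by $b=3m/(\theta\lambda)^3$. Thus $f_2\le b$, and $f_2$ is a mixture of functions $h=1_I*\varphi$, over bounded intervals $I$, with total weight at most $2b$.

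The integrals $\int h'^2/h$ are uniformly bounded. If $|I|\le1$, Cauchy–Schwarz gives the bound $|I|$. If $I=[0,l]$ with $l>1$, use

$$h'(y)^2\le\varphi(y)^2+\varphi(y-l)^2,\qquad h\ge\max(1_{[0,1]}*\varphi,\ 1_{[l-1,l]}*\varphi).$$

A further application of Cauchy–Schwarz gives

$$\int f_2'^2/f_2=O(b).\tag{4.13}$$

Discarding the loss incurred under $G_2$, and using (4.11) and (4.12), we get

$$r_2^s(G)\ge r_2(G)\ge m-\int(n_0+n_1)^2/F=(1-o(1))m .$$

Now take $\eta$ from (4.10) with $g=f_2$, so that $|\eta|\le|y|$. Since $n_2=yf_2+f_2'$,

$$n-\eta f=\{yf_2-\eta(a+f_2)\}+n_0+n_1+f_2'-\eta(f_0-a+f_1).$$

The density $f$ dominates each of $F$, $f_2$ and $(1-w)(a+f_2)$. The triangle inequality and (4.11)–(4.13) therefore give

$$\Gamma(G)^{1/2}\le\{Q(a,f_2)/(1-w)\}^{1/2}+O\{(wm+b)^{1/2}\}.$$

As $2\log(1/b)\sim\lambda^2$, Lemma 4.5(i) gives $Q(a,f_2)\le(\log2+o(1))b\lambda$. Thus

$$\Big\{\frac{\Gamma(G)}{r_2^s(G)}\Big\}^{1/2}\le(1+o(1))\Big\{\frac{3\log2}{\theta^3\lambda^2}\Big\}^{1/2}+O(w^{1/2}).$$

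The upper bound follows by letting $w\to0$ and then $\theta\uparrow1$.

For the lower bound, put $\lambda=\{2\log(1/w)\}^{1/2}$ and take the slab uniform on $[0,2\lambda]$. Let

$$a=(1-w)\varphi,\qquad b=w/(2\lambda),\qquad g=b\,1_{[0,2\lambda]}*\varphi .$$

Then $f=a+g$, $n=yg+g'$ and $\int g'^2/g=O(b)$. Since $t(v)\sim\lambda$, Lemma 4.5(ii) applies with $\chi\equiv1$. Hence $\Gamma(G)\ge(\log2-o(1))b\lambda$.

For fixed $\beta>1$, hard thresholding at $\beta\lambda$ has risk $o(b)$ at zero and risk at most $1+u^2P(u+Z\le\beta\lambda)$ at $u>0$. Therefore

$$r_2^s(G)\le o(b)+2b\lambda+\tfrac b3E\{(\beta\lambda-Z)^+\}^3=(1+o(1))\,b\beta^3\lambda^3/3 .$$

Letting $\beta\downarrow1$ completes the proof. □

### 4.4 Proof of Theorem 2.4

Write $G=(1-w)\delta_0+wG'$, and put

$$a=(1-w)\varphi,\qquad g=w\,G'*\varphi,\qquad b=w\varphi(0).$$

Then $g\le b$, $f=a+g$ and $n=yg-\zeta$, where $\zeta(y)=w\int(y-u)\varphi(y-u)\,G'(du)$. Cauchy–Schwarz gives $\int\zeta^2/g\le wEZ^2$. Consequently,

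$$\big|\Gamma(G)^{1/2}-Q(a,g)^{1/2}\big|\le(wEZ^2)^{1/2}.\tag{4.14}$$

Since $\tau\sim\lambda$, Lemma 4.5(i) gives all three upper bounds.

For $\alpha<3$, take $G'=\delta_\lambda$. Then $t(v)^\alpha=\lambda^\alpha-\alpha\log v+o(1)$. Lemma 4.5(ii) applies with $\chi\equiv1$ if $\alpha>1$, and with $\chi(v)=\min(v,1/v)$ if $\alpha=1$. Together with (4.14), this gives the first two lower bounds.

For $\alpha\ge3$, take $G'=\frac12\delta_M+\frac12\delta_{-M-1}$, and let $M\to\infty$ with $w$ fixed. Estimating by the nearest support point shows that $r_2(G)\to0$. The prior $G^s$ gives mass $w/4$ to each of $\pm M$ and $\pm(M+1)$. By concavity and translation invariance,

$$r_2(G^s)\ge w\,r_2(\tfrac12\delta_0+\tfrac12\delta_1).$$

The last Bayes risk is a positive constant, which gives the third lower bound. □

To verify Remark 4, replace the posterior mean by the median of $0$, $y$ and $n(y)/f(y)$. The posterior mean is nondecreasing under log-concave noise, so this is a generalized shrinkage estimator. Since $yg/f$ lies between $0$ and $y$, the risk increases by at most $\int(n-yg)^2/f$. This is $O(b)$ in the example for Theorem 2.3 and $O(w)$ in the examples with $\alpha<3$. In both cases it is negligible compared with the gain.

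## 5 Discussion

In the model of Zhang, Zhang and Wells, no estimator reduces the $L^q$ error of the best shrinkage estimator by more than half, for any $q\ge1$. With normal noise and sparse unimodal priors, the largest relative gain in squared error tends to zero, but only like $1/\log(1/w)$. This slow decay is consistent with the useful gains seen in their simulations.

Our theorems compare the best rules in two classes. They bound from below the Bayes risk of every empirical Bayes procedure. They do not bound the difference between two particular fitted procedures, since the symmetric one may fall short of the best antisymmetric rule.

Three questions remain open. First, we do not know whether Theorem 2.1(i) holds when the two sides of a unimodal prior have different shapes. Theorem 2.3 treats such priors only for normal noise, squared error and $w\to0$. Second, our proof uses convexity and does not cover $q<1$. Third, the examples in Theorem 2.1(iii) use nearly constant rules, which are not generalized shrinkage estimators. For the uniform prior on $[0,s]$ with $s\to0$, the generalized shrinkage estimator $\min(y^+,s/2)$ has squared error asymptotic to $5s^2/24$, while $r_2^s\sim s^2/3$. The largest factor by which that narrower class can improve on $r_2^s$ under (2.2) therefore lies between $8/5$ and $4$.
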